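# Exact Tolls from Approximate Solutions and from Polynomially Many Trials under BPR Costs

Claude

*Autonomous unpublished manuscript*

**Summary.** Tolls computed from an approximate solution of the system problem are usually guaranteed only to be nearly optimal. This paper removes that loss for fixed demands, one class of travellers, and Bureau of Public Roads (BPR) costs with positive coefficients and a common exponent $p\ge1$. The network is arbitrary. First, an approximate system solution defines a polyhedron of nonnegative tolls that all induce the system optimum exactly. It is nonempty once the error falls below an explicit threshold. For rational data and a fixed integer $p$, this gives exactly optimal rational tolls in polynomial time. Second, consider an operator who knows only $p$ and the free-flow times and measures equilibrium travel times to a stated finite precision. This operator can find exactly optimal nonnegative tolls in $O(pm^4\log(2mp))$ trials on a network with $m$ arcs, whatever the demands, capacities and free-flow times.

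**Key words:** Congestion Pricing, Toll Sets, Trial-and-Error Pricing, Exact Algorithms

## 1 Introduction

In the framework of Hearn and Ramana [HeR98], a planner first finds the flow of least total delay, the system solution. The planner then selects a toll from the polyhedron of valid tolls, those that make this flow an equilibrium. With nonlinear costs the system solution is generally irrational, and algorithms only approximate it. Bai, Hearn and Lawphongpanich [BHL06] show that the nonnegative toll set built from an approximation can be empty. They relax its constraints and prove, for strongly monotone costs, that the resulting equilibria approach the system solution as the error vanishes.

Pricing with unknown data faces the same difficulty. The trial-and-error method of Yang, Meng and Lee [YML04] reaches the system solution in the limit. Sharon et al. [SLH17] propose $\Delta$-tolling, which adjusts tolls from observed travel times alone. Bhaskar et al. [BLSS14] enforce a given flow, and Barman et al. [BBS15] seek the optimal one, with polynomially many toll experiments. For nonlinear costs these two methods work to a prescribed accuracy, and their bounds depend on the size of the data.

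One exact result is known. Colini-Baldeschi, Klimm and Scarsini [CKS18] show that BPR costs with a common exponent admit valid tolls that do not depend on demand. These tolls may be negative, although they can be made nonnegative on acyclic networks. On networks with cycles, nonnegative tolls must in general depend on the demand (see Section 2).

This paper asks whether inexact information can determine nonnegative tolls that are exactly valid. For fixed demands, one class of travellers and the costs (1) below, it gives three answers.

1. Replacing the relaxed toll set by a linear system of the same order of size yields only valid tolls. Polynomially many digits of accuracy make this system feasible. For rational data and a fixed integer exponent, valid nonnegative tolls can therefore be computed in polynomial time (Theorems 1–3).
2. With exact measurements, $\Delta$-tolling with step size $1/(p+1)$ never increases total delay and reaches the system solution after finitely many updates. Its travel times converge on every arc at a rate that does not depend on demands or capacities (Theorems 5 and 6).
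3. With at most $m$ rounding steps added, the same rule stops at a valid toll after a number of trials bounded in terms of $m$ and $p$ alone. Travellers are assumed to reach equilibrium in each trial. The operator needs no flow counts, demands, capacities or map of the network, and measurement errors up to an explicit bound are allowed (Theorem 7).

To our knowledge, the last result is the first bound for reaching the exact optimum with nonnegative tolls and unknown demand that is independent of the numerical data on general networks. The constants are worst-case bounds and are not proposed as practical tolerances.

The starting identity is that of [CKS18], and the rounding idea is due to Frank and Tardos [FrT87]. The main new step is Lemma 6. It converts the decay of a flow-weighted potential, which can overlook arcs with little traffic, into a bound for every arc.

Section 2 collects the basic tools, and Section 3 constructs the new toll set. Section 4 analyzes the toll updates, and Section 5 makes them exact. Section 6 shows where exactness ends, and Section 7 concludes.

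## 2 System Toll Sets with BPR Costs

Let the network have $n$ nodes and an arc set $\mathcal A$ of size $m$. Commodity $k$ has origin $o_k$, destination $d_k$ and demand $q_k>0$. A route is a simple path from $o_k$ to $d_k$, identified with its 0/1 arc vector. The polytope $V$ consists of the aggregate flows obtained by distributing each demand over its routes. Such a distribution is a *decomposition* of the flow. Throughout, $\|\cdot\|$ is the maximum norm.

The travel costs are
$$s_a(v_a)=\tau_a+\kappa_av_a^p,\qquad \tau_a>0,\quad \kappa_a>0,\quad p\ge1. \tag{1}$$
Here $\tau_a$ is the free-flow time, and $\kappa_a$ absorbs the capacity. The total delay $C(v)=s(v)^Tv$ is strictly convex. Its gradient is the marginal cost vector $c(v)$, where $c_a(v_a)=\tau_a+(p+1)\kappa_av_a^p$. Let $\bar v$ minimize $C$ on $V$, and write $\bar c=c(\bar v)$, $\tau_{\min}=\min_a\tau_a$ and $\lambda=p/(p+1)$.

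For $v\in V$, define the convex cone
$$N(v)=\{u: u^Tv\le u^Tv'\ \text{ for all } v'\in V\}.$$
Given any decomposition of $v$, we have $u\in N(v)$ exactly when every route that carries flow is shortest under $u$. In particular, $\bar c\in N(\bar v)$.

The equilibrium $v^*(\beta)$ under a toll vector $\beta$ is the unique $v\in V$ with $s(v)+\beta\in N(v)$. A toll is *valid* if $v^*(\beta)=\bar v$, and $\mathcal T^+(\bar v)$ is the set of valid nonnegative tolls. It contains the marginal social cost toll $\beta_{\rm mscp}=\lambda(\bar c-\tau)$.

The identity underlying [CKS18] is $s(v)=\lambda\tau+(1-\lambda)c(v)$. With $w=\beta+\lambda\tau$, it gives
$$s(v)+\beta=(1-\lambda)c(v)+w,\qquad v^*(\beta)=\operatorname{argmin}\{(1-\lambda)C(v)+w^Tv: v\in V\}. \tag{2}$$

**Lemma 1.** *If $w\in N(\bar v)$ and $w\ge\lambda\tau$, then $w-\lambda\tau\in\mathcal T^+(\bar v)$.*

*Proof.* The vector $(1-\lambda)\bar c+w$ lies in the cone $N(\bar v)$. Apply (2). ∎

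The choice $w=0$ gives the subsidy $-\lambda\tau$ of [CKS18]. To see why nonnegative tolls require information, take the network of [BHL06], with arcs $(1,2),(2,1),(1,3),(2,3)$ and commodities from 1 to 3 and from 2 to 3. Let all arcs have the same cost function. If the first demand is large and the second small, both routes of the first commodity are used. Validity then forces $w_{13}=w_{12}+w_{23}$. In the reverse case it forces $w_{23}=w_{21}+w_{13}$. A toll valid in both cases has $w_{12}+w_{21}=0$ and cannot be nonnegative.

Say that $w$ *respects* $c$ if $z^Tc\ge0$ implies $z^Tw\ge0$ for every $z\in\{-1,0,1\}^m$. A vector that respects $\bar c$ belongs to $N(\bar v)$, as one sees by taking differences of routes for $z$. It is also nonnegative, as one sees by taking unit vectors. Put $M=2^{m^2}(3m)^m$.

**Lemma 2.** *For every $\tilde c\in\mathbb R^m$ and $\delta>0$, there is a $w$ with $\|w-\tilde c\|\le M\delta$ that respects every $c$ with $\|c-\tilde c\|\le\delta$. For rational input, a rational such $w$ can be found in polynomial time.*

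*Proof.* Let $\eta=3mM\delta$. There are an integer $\ell$ with $1\le\ell\le M$ and an integer vector $W$ such that $\|\ell\tilde c/\eta-W\|\le1/(3m)$. For real input this is Dirichlet's theorem. For rational input, [LLL82, Proposition 1.39] finds them in polynomial time with $\ell\le2^{m(m+1)/4}(3m)^m$.

Put $w=\eta W/\ell$, so that $\|w-\tilde c\|\le M\delta$. If $\|c-\tilde c\|\le\delta$, then $\|\ell c/\eta-W\|\le2/(3m)$. Hence $z^Tc\ge0$ implies $z^TW\ge-2/3$. Since $z^TW$ is an integer, it is nonnegative. ∎

The next lemma turns an optimality gap into a bound on marginal costs. Let $Q=\sum_kq_k$ and $L=p(p+1)Q^{p-1}\max_a\kappa_a$.

**Lemma 3.** *If $\tilde v\in V$ and $C(\tilde v)-C(\bar v)\le\epsilon$, then $\|c(\tilde v)-\bar c\|\le\sqrt{2L\epsilon}$.*

*Proof.* Since $\bar c^T(\tilde v-\bar v)\ge0$, we have $\epsilon\ge\sum_a\int_{\bar v_a}^{\tilde v_a}(c_a(x)-\bar c_a)\,dx$. Each $c_a$ is increasing and $L$-Lipschitz on $[0,Q]$. The term for arc $a$ is therefore at least $(c_a(\tilde v_a)-\bar c_a)^2/(2L)$. ∎

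By convexity, one may take for $\epsilon$ the computable gap $\epsilon_{\rm mscp}=\max_{v\in V}c(\tilde v)^T(\tilde v-v)$ used in [BHL06].

## 3 Certified Toll Set

Let $\tilde c=c(\tilde v)$ satisfy $\|\tilde c-\bar c\|\le\delta$, where $\delta>0$, and put $\gamma=3n\delta$. For commodity $k$, consider only arcs $a=(i,j)$ such that $i$ is reachable from $o_k$ and $d_k$ is reachable from $j$. With $D$ denoting distance under $\bar c$, define the reduced cost and the detour
$$r_a^k=D(o_k,i)+\bar c_a-D(o_k,j),\qquad g_a^k=D(o_k,i)+\bar c_a+D(j,d_k)-D(o_k,d_k).$$
Then $0\le r_a^k\le g_a^k$, and $g_a^k=0$ exactly on the arcs of $\bar c$-shortest routes. Define $\tilde r_a^k$ and $\tilde g_a^k$ in the same way from $\tilde c$. Distances change by at most $(n-1)\delta$, so each estimate is within $\gamma$ of its true value.

The *certified toll set* $\mathcal C(\tilde v,\delta)$ consists of the vectors $\beta\ge0$ for which there are node potentials $\pi^k$ satisfying, for all $k$ and $a=(i,j)$,
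$$\lambda\tau_a+\beta_a-(\pi^k_j-\pi^k_i)=0\qquad\text{if }\tilde g^k_a\le\gamma, \tag{3}$$
$$\lambda\tau_a+\beta_a-(\pi^k_j-\pi^k_i)\ge-(1-\lambda)(\tilde r^k_a-\gamma)^+\qquad\text{otherwise}. \tag{4}$$
The equations contain no estimated travel time. The approximate solution only selects the arcs on which they are imposed.

**Theorem 1.** *$\mathcal C(\tilde v,\delta)\subseteq\mathcal T^+(\bar v)$. Each of its tolls is also valid for any other demands and coefficients $\kappa_a$ whose optimal marginal costs lie within $\delta$ of $\tilde c$.*

*Proof.* Use the potentials $\pi^k+(1-\lambda)D(o_k,\cdot)$. By (2), the reduced cost of arc $a$ under $s(\bar v)+\beta$ is the left side of (3) plus $(1-\lambda)r^k_a$. It is nonnegative because $r^k_a\ge(\tilde r^k_a-\gamma)^+$.

On a route that carries flow in $\bar v$, every arc has $g_a^k=r_a^k=0$. Thus (3) applies and the reduced cost is zero. All such routes are therefore shortest, and $\beta$ is valid. The argument uses the demands and coefficients only through $\|\tilde c-\bar c\|\le\delta$, which proves the second claim. ∎

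**Theorem 2.** *If $M\gamma\le\tau_{\min}/(p+1)$, then $\mathcal C(\tilde v,\delta)$ contains a toll $\beta$ with $\|\beta-\beta_{\rm mscp}\|\le3M\gamma\|\bar c\|/\tau_{\min}$.*

*Proof.* Apply Lemma 2 to $\tilde c$ with tolerance $\gamma$, obtaining $w$. Put
$$\mu=\frac{\lambda\tau_{\min}}{\tau_{\min}-M\gamma}\in[\lambda,1],\qquad \beta=\mu w-\lambda\tau.$$
Since $w_a\ge\tau_a-M\gamma\ge\tau_a(1-M\gamma/\tau_{\min})$, we have $\beta\ge0$.

Fix $k$. Let $P_i$ be a $\tilde c$-shortest path from $o_k$ to $i$, and set $\pi_i^k=\mu w^TP_i$. For $a=(i,j)$, let $z=P_i+\mathbf 1_a-P_j$, where $\mathbf 1_a$ is a unit vector. Then $z\in\{-1,0,1\}^m$ and $z^T\tilde c=\tilde r_a^k\ge0$. The left side of (3) equals $\mu z^Tw$, which is nonnegative because $w$ respects $\tilde c$. This proves (4).

If $\tilde g_a^k\le\gamma$, then $z^T\tilde c\le\gamma$. Changing at most one coordinate of $\tilde c$ by at most $\gamma$ gives a vector $c$ with $z^Tc=0$. Since $w$ respects $c$, we get $z^Tw=0$. This proves (3).

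Finally, $\mu-\lambda\le M\gamma/\tau_{\min}$, and so
$$\|\beta-\beta_{\rm mscp}\|=\|\mu w-\lambda\bar c\|\le\|w-\bar c\|+(\mu-\lambda)\|\bar c\|\le2M\gamma+M\gamma\|\bar c\|/\tau_{\min}.$$
The claim follows from $\|\bar c\|\ge\tau_{\min}$. ∎

**Theorem 3.** *Let $p$ be a fixed positive integer and let all data be rational. Given a rational $\alpha>0$, one can compute a rational $\beta\in\mathcal T^+(\bar v)$ with $\|\beta-\beta_{\rm mscp}\|\le\alpha$ in time polynomial in the input length and $\log(1/\alpha)$. This toll stays valid under all sufficiently small changes of the $q_k$ and $\kappa_a$.*

*Proof.* Choose a rational $\delta$ of polynomial length that meets the hypothesis of Theorem 2 and makes its bound at most $\alpha$. This is possible because $\bar c_a\le c_a(Q)$.

A separable convex polynomial can be minimized over a rational polytope to additive error $\epsilon$ in time polynomial in the input length and $\log(1/\epsilon)$ [GLS88, Chu16]. Apply this to the arc-commodity formulation with $\epsilon=\delta^2/(8L)$, and remove flow on cycles. By Lemma 3, the resulting $\tilde v$ satisfies $\|c(\tilde v)-\bar c\|\le\delta/2$.

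The construction in Theorem 2 takes polynomial time, and Theorem 1 shows that its output is valid. The last claim follows from Theorem 1 because $\bar c$ depends continuously on the data. ∎

The framework of [HeR98] also optimizes a second objective, such as revenue, over the toll set. Call an instance *nondegenerate* if every $\bar c$-shortest route carries flow in some decomposition of $\bar v$. On such instances, certification loses nothing in the limit.

**Theorem 4.** *For a nondegenerate instance, there is an $r_*>0$ such that, whenever $\theta=2\gamma/r_*<1$,*
$$(1-\theta)\,\mathcal T^+(\bar v)+\theta\beta_{\rm mscp}\ \subseteq\ \mathcal C(\tilde v,\delta)\ \subseteq\ \mathcal T^+(\bar v).$$

*Proof.* Let $r_*>0$ be a lower bound on all positive $r_a^k$ and $g_a^k$. Since $2\gamma<r_*$, equation (3) is imposed exactly where $g_a^k=0$.

Take $\beta\in\mathcal T^+(\bar v)$. Let $\pi^k$ be the distances from $o_k$ under $s(\bar v)+\beta$, minus $(1-\lambda)D(o_k,\cdot)$. The left side of (3) is then at least $-(1-\lambda)r_a^k$. By nondegeneracy, it is zero where $g_a^k=0$. For $\beta_{\rm mscp}$ with potentials $\lambda D(o_k,\cdot)$, the left side equals $\lambda r_a^k$.

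The mixture of the two therefore satisfies (3), and its left side is at least $-(1-\lambda)r_a^k+\theta r_a^k$ on every arc. If $r_a^k=0$, this gives (4). Otherwise $\theta r_a^k\ge2\gamma$, and (4) follows from $(\tilde r_a^k-\gamma)^+\ge r_a^k-2\gamma$. The second inclusion is Theorem 1. ∎

## 4 Toll Updates from Observed Delays

Suppose now that the operator knows only $\tau$ and $p$. In trial $j$, the operator posts a toll $\beta^j\ge0$, travellers settle at $v^j=v^*(\beta^j)$, and the operator measures travel times $\tilde s^j$ with $\|\tilde s^j-s(v^j)\|\le\nu$. We may assume $\tilde s^j\ge\tau$, since raising a measurement to $\tau_a$ can only reduce its error. The next toll is
$$\beta^{j+1}=\lambda\,(\beta^j+\tilde s^j-\tau)\ \ge0. \tag{5}$$
This is $\Delta$-tolling [SLH17] with proportionality constant $p$ and step size $1/(p+1)$.

Write $w^j=\beta^j+\lambda\tau$ and $u^j=s(v^j)+\beta^j$. Then (5) becomes
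$$w^{j+1}=\lambda u^j+\omega^j,\qquad \|\omega^j\|\le\nu.$$
For $\nu=0$, (2) shows that this is a form of Bregman iteration. Finite termination of that iteration is known for $\ell_1$-minimization [YOG08], and the geometric decay below is related to its standard analysis.

Fix $\bar w^0\in N(\bar v)$ and $\rho>0$ with $\|w^0-\bar w^0\|\le\rho$. Define a reference sequence by $\bar u^j=(1-\lambda)\bar c+\bar w^j$ and $\bar w^{j+1}=\lambda\bar u^j$. All its terms lie in $N(\bar v)$. The deviations
$$\xi^j=w^j-\bar w^j,\qquad y^j=s(v^j)-s(\bar v),\qquad e^j=u^j-\bar u^j$$
satisfy
$$e^j=\xi^j+y^j,\qquad \xi^{j+1}=\lambda e^j+\omega^j. \tag{6}$$

Three lemmas lead to a bound on $y^j$. The first is a proximity estimate in the tradition of [HoS90], stated for costs rather than flows. Put $\Delta=m^{m/2+1}$.

**Lemma 4.** *Let $v,\hat v\in V$, $u\in N(v)$, $\hat u\in N(\hat v)$ and $\eta>0$. Suppose that $(u_a-\hat u_a)(v_a-\hat v_a)>0$ whenever $|u_a-\hat u_a|>\eta$. Then $\|u-\hat u\|\le\Delta\eta$.*

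*Proof.* Let $e=u-\hat u$. Pair the route flows of $v$ and $\hat v$ within each commodity. This writes $v-\hat v$ as a nonnegative combination of route differences $z\in\{-1,0,1\}^m$ with $z^Tu\le0\le z^T\hat u$. Each of them satisfies $z^Te\le0$.

Choose signs $\sigma_b=\pm1$ with $\sigma_b(v_b-\hat v_b)\ge0$. Then $\sigma_be_b\ge-\eta$ for all $b$. Fix an arc $a$ with $|e_a|>\eta$, so that $\sigma_ae_a=|e_a|$ and $v_a\ne\hat v_a$. Rescaling $v-\hat v$ shows that the system
$$\sum_z\alpha_zz-\sum_{b\ne a}t_b\sigma_b\mathbf 1_b=\sigma_a\mathbf 1_a,\qquad \alpha\ge0,\quad t\ge0$$
is feasible. It has $m$ equations with entries in $\{-1,0,1\}$. By Cramer's rule and Hadamard's inequality, a basic feasible solution has $t_b\le m^{m/2}$. Multiplying by $e$ gives
$$0\ge|e_a|+\sum_{b\ne a}t_b\sigma_be_b\ge|e_a|-\Delta\eta.\qquad∎$$

For each arc, define
$$B_a(x)=\int_{\bar v_a}^x\big(s_a(t)-s_a(\bar v_a)\big)\,dt,\qquad \Phi_a(y)=\max_{x\ge0}\{y(x-\bar v_a)-B_a(x)\}.$$
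If $y=s_a(x)-s_a(\bar v_a)$ for some $x\ge0$, that $x$ attains the maximum. The next lemma holds uniformly in $\kappa_a$ and $\bar v_a$.

**Lemma 5.** *The function $\Phi_a$ is nonnegative, vanishes at zero, and is strictly increasing on $[0,\infty)$. Moreover:*

*(a) $\alpha\Phi_a(r)\le\Phi_a(\alpha r)\le\alpha^2\Phi_a(r)$ for $r\ge0$ and $\alpha\ge1$;*

*(b) $\Phi_a(y)\le2p\,\Phi_a(|y|)$ for all $y$;*

*(c) $\Phi_a(y)\ge\Phi_a(|y|)$ if $y=s_a(x)-s_a(\bar v_a)$ for some $x\ge0$.*

*Proof.* Let $h=\kappa_a\bar v_a^p$. Then $\Phi_a(y)=\int_0^y\varphi$, where
$$\varphi(y)=\big((h+y)^+/\kappa_a\big)^{1/p}-\bar v_a.$$
The function $\varphi$ is nondecreasing, vanishes at zero, and is concave and strictly increasing on $[-h,\infty)$. This gives the opening claims and (a). Concavity also gives $|\varphi(-r)|\ge\varphi(r)$ for $0\le r\le h$, which proves (c).

For (b), it suffices to show that $|\varphi(-r)|\le2p\varphi(r)$ for $r\ge0$. If $h=0$, the left side is zero. Otherwise put $t=\min(r/h,1)$. Then $|\varphi(-r)|\le\bar v_at$, while $\varphi(r)\ge\bar v_a(2^{1/p}-1)t\ge\bar v_at/(2p)$. ∎

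The following lemma says that once the costs of some arcs have settled, the cost of one more arc settles. Its proof freezes the settled arcs at their reference costs and examines the remaining arc of greatest weight. Treating variables in order of weight is reminiscent of layered least squares [VaY96]. Put $K=8m(p+1)^3\Delta$.

**Lemma 6.** *Let $S\subsetneq\mathcal A$, $\eta>0$ and $R\ge\eta\ge\nu$. Suppose that $\|\xi^{j_0}\|\le R$ and that $|e_a^j|\le\eta$ for all $a\in S$ and $j\ge j_0$. Then some arc $b\notin S$ satisfies*
$$|e_b^j|\le K\eta\qquad\text{for all } j\ge j_0+4(p+1)\ln(R/\eta).$$

*Proof.* Let $U=\mathcal A\setminus S$ and $\eta'=2\Delta\eta$. Choose $b\in U$ to maximize $\Phi_b(\eta')$, and call the maximum $\Phi^*$. For $j\ge j_0$, define
$$\Gamma_j=\max_{v\in V}\Big\{-\sum_{a\in U}\big[B_a(v_a)+\xi_a^j(v_a-\bar v_a)\big]-(\bar u^j)^T(v-\bar v)\Big\}.$$

*Comparison with the observed flow.* Fix $j$ and a maximizer $\hat v$. For $a\in U$, put $\hat y_a=s_a(\hat v_a)-s_a(\bar v_a)$ and $\hat u_a=\bar u_a^j+\xi_a^j+\hat y_a$. For $a\in S$, put $\hat u_a=\bar u_a^j$. Optimality of $\hat v$ says that $\hat u\in N(\hat v)$.

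On $S$, we have $|u_a^j-\hat u_a|=|e_a^j|\le\eta$. On $U$, we have $u_a^j-\hat u_a=s_a(v_a^j)-s_a(\hat v_a)$, which has the sign of $v_a^j-\hat v_a$. Lemma 4 gives
$$\|u^j-\hat u\|\le\Delta\eta,\qquad\text{and in particular}\qquad |y_b^j-\hat y_b|\le\Delta\eta. \tag{7}$$
Substituting $\hat v$ into the definition of $\Gamma_j$ gives
$$\Gamma_j=\sum_{a\in U}\Phi_a(\hat y_a)+G,\qquad G=\hat u^T(\bar v-\hat v)=\max_{v\in V}\hat u^T(\bar v-v)\ge0. \tag{8}$$

*Decay of $\Gamma_j$.* Put $\chi=\lambda(u^j-\hat u)+\omega^j$. By (7), $\|\chi\|\le\eta'$. By (6), $\xi^{j+1}=\lambda(\hat u-\bar u^j)+\chi$. Also, $\hat u-\bar u^j$ vanishes on $S$, and $\bar u^{j+1}=(1-\lambda)\bar c+\lambda\bar u^j$. The expression maximized in $\Gamma_{j+1}$ therefore equals
$$-\sum_{a\in U}\big[B_a(v_a)+\chi_a(v_a-\bar v_a)\big]+\lambda\hat u^T(\bar v-v)+(1-\lambda)\bar c^T(\bar v-v).$$
By Lemma 5(b), the first part is at most $\sum_{a\in U}\Phi_a(-\chi_a)\le2pm\Phi^*$. By (8), the second is at most $\lambda G\le\lambda\Gamma_j$. The third is nonpositive. Hence
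$$\Gamma_{j+1}\le\lambda\Gamma_j+2pm\Phi^*.$$
Since $\bar u^{j_0}\in N(\bar v)$, Lemma 5(a) and (b) give
$$\Gamma_{j_0}\le\sum_{a\in U}\Phi_a(-\xi_a^{j_0})\le2pm(R/\eta)^2\Phi^*.$$
With $t=j-j_0$, it follows that
$$\Gamma_j\le X_t\Phi^*,\qquad X_t=2pm\big[p+1+\lambda^t(R/\eta)^2\big]\ge1.$$

*The arc $b$.* By (8) and Lemma 5(a) and (c),
$$\Phi_b(|\hat y_b|)\le\Gamma_j\le X_t\Phi_b(\eta')\le\Phi_b(X_t\eta').$$
Thus $|\hat y_b|\le X_t\eta'$, and (7) gives $|y_b^j|+\nu\le(X_t+1)\eta'$. Unrolling (6) yields
$$|e_b^j|\le\lambda^tR+\eta'\Big[(p+1)\big(1+2pm(p+1)\big)+2pm(t+1)\lambda^t(R/\eta)^2\Big].$$
If $t\ge4(p+1)\ln(R/\eta)$, then $\lambda^{t/2}(R/\eta)^2\le1$, and in particular $\lambda^tR\le\eta'$. In addition, $(t+1)\lambda^{t/2}\le1/(1-\sqrt\lambda)\le2(p+1)$. Therefore
$$|e_b^j|\le\eta'\big[1+(p+1)+2pm(p+1)^2+4pm(p+1)\big]\le4m(p+1)^3\eta'=K\eta.\qquad∎$$

For $0<\epsilon\le1$, define
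$$J(\epsilon)=m\big\lceil4(p+1)\ln(3K^{2m}/\epsilon)\big\rceil+1.$$

**Theorem 5.** *Suppose that $\beta^0+\lambda\tau$ is within $\rho>0$ of $N(\bar v)$ and that $\nu\le\epsilon\rho/(3K^m)$. Then the updates (5) satisfy*
$$\|s(v^j)-s(\bar v)\|\le\epsilon\rho\qquad\text{for all } j\ge J(\epsilon).$$

*Proof.* First apply Lemma 6 for $i=0,\dots,m-1$, with $j_0=0$ and $R=\eta=K^i\rho$. Start from $S=\emptyset$ and add the new arc to $S$ each time. No waiting time is needed, so $\|e^j\|\le K^m\rho$ for all $j\ge0$. By (6), $\|\xi^j\|\le K^m\rho$ for all $j$ as well.

Now start again from $S=\emptyset$. Let $R=K^m\rho$, $\eta_0=\epsilon\rho/(3K^m)$ and $T=\lceil4(p+1)\ln(R/\eta_0)\rceil$. For $i=0,\dots,m-1$, apply Lemma 6 with $j_0=iT$ and $\eta=K^i\eta_0$. This gives $\|e^j\|\le\epsilon\rho/3$ for all $j\ge mT$. Finally, (6) gives $y^j=e^j-\lambda e^{j-1}-\omega^{j-1}$, so $\|y^j\|\le\epsilon\rho$ for $j\ge mT+1=J(\epsilon)$. ∎

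For example, one may start from zero tolls and take $\bar w^0=0$ and $\rho=\max_a\tau_a$. The resulting bound holds on every arc, however heavy the congestion and however uneven the demands.

**Theorem 6.** *Let $\nu=0$. From any $\beta^0\ge0$, the updates (5) never increase the total delay, and $v^j=\bar v$ for all sufficiently large $j$.*

*Proof.* Let $F_j$ be the face of $V$ on which $(u^j)^Tv$ is least. It contains $v^j$. By (2), $v^{j+1}$ minimizes $(1-\lambda)C(v)+\lambda(u^j)^Tv$. Comparing it with the points of $F_j$ gives
$$C(v^{j+1})\le\min_{F_j}C\le C(v^j).$$
Theorem 5, with $\bar w^0=0$, shows that $v^j\to\bar v$. Since $V$ has finitely many faces, $\min_{F_j}C=C(\bar v)$ for all large $j$. For these $j$, we have $v^{j+1}=\bar v$. ∎

## 5 Exact Tolls from Polynomially Many Trials

Theorem 6 gives no bound on the number of updates and no stopping test. Rounding supplies both. The key point is that the error in Theorem 5 is proportional to the distance from the cone $N(\bar v)$. After rounding, this distance is controlled by the free-flow times of the arcs that would still need a subsidy. The procedure can thus pass directly from one scale of the data to the next.

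Set $\epsilon=1/\big(2(p+1)^2(M+1)\big)$ and $J=J(\epsilon)$. Start with $\bar w=0$ and repeat the following steps.

1. If $\bar w\ge\lambda\tau$, output $\beta=\bar w-\lambda\tau$ and stop. Otherwise let $\rho=\max\{\tau_a:\bar w_a<\lambda\tau_a\}$.
2. Starting from $\beta^0=(\bar w-\lambda\tau)^+$, perform trials $0,\dots,J$ using (5).
3. Put $\tilde c=(p+1)\tilde s^J-p\tau$ and $\delta=2(p+1)\epsilon\rho$. Replace $\bar w$ by the vector that Lemma 2 gives for $\tilde c$ and $\delta$.

**Theorem 7.** *Let the costs have the form (1), and suppose that each trial reaches equilibrium. Suppose also that travel times are measured with error*
$$\nu\le\frac{\epsilon\,\tau_{\min}}{3K^m}=\tau_{\min}\,2^{-O(m^2\log(2mp))}.$$
*Then the procedure outputs a toll in $\mathcal T^+(\bar v)$ after at most $m(J+1)=O(pm^4\log(2mp))$ trials. Every trial uses nonnegative tolls. The procedure uses only $p$, $\tau$ and the measured travel times.*

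*Proof.* We show by induction that $\bar w\ge0$ and $\bar w\in N(\bar v)$ whenever Step 1 begins. Both hold initially.

In Step 2, $\beta^0+\lambda\tau$ is the componentwise maximum of $\bar w$ and $\lambda\tau$. It is therefore within $\rho$ of $\bar w$. Since $\rho\ge\tau_{\min}$, Theorem 5 applies. Using $\bar c=(p+1)s(\bar v)-p\tau$, we obtain
$$\|\tilde c-\bar c\|\le(p+1)(\epsilon\rho+\nu)\le\delta.$$
The new $\bar w$ thus respects $\bar c$, so it is nonnegative and belongs to $N(\bar v)$. By Lemma 1, any output is a valid nonnegative toll.

The new $\bar w$ also satisfies $\|\bar w-\bar c\|\le(M+1)\delta=\rho/(p+1)$. Since $\bar c\ge\tau$, every arc with $\tau_a\ge\rho$ now has
$$\bar w_a\ge\tau_a-\frac{\rho}{p+1}\ge\lambda\tau_a.$$
Hence the procedure either stops or continues with a strictly smaller $\rho$. Each value of $\rho$ is one of the $m$ free-flow times, so there are at most $m$ rounds. Both $\ln K^m$ and $\ln(1/\epsilon)$ are $O(m^2\log(2mp))$, which gives $J=O(pm^3\log(2mp))$. ∎

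The theorem counts equilibria, not arithmetic operations. Sections 4 and 5 use only the fact that routes are 0/1 vectors. Their results therefore hold for every nonatomic congestion game with $m$ resources and costs (1).

## 6 Limits of Exactness

The common exponent cannot be dropped. Take two parallel arcs with costs $1+v_1^2$ and $1+v_2$ and unit demand. Then $\bar v_1=(\sqrt7-1)/3$, and every valid toll has $\beta_1-\beta_2=(4-\sqrt7)/9$. No rational toll is valid.

More generally, the stability in Theorem 3 singles out power functions. The next statement is a local version of the characterization in [CKS18].

**Theorem 8.** *Let $s_1,s_2$ be continuous on $[0,\infty)$ and twice continuously differentiable on $(0,\infty)$. Suppose that $s_i'>0$ and $c_i'>0$ on $(0,\infty)$, where $c_i(x)=(xs_i(x))'$. Consider two parallel arcs with costs $\tau_i+s_i$. If, for all $\tau_1,\tau_2\ge0$ and $q>0$, some toll is valid for all demands near $q$, then $s_i(x)=s_i(0)+\kappa_ix^p$ with a common $p>0$.*

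*Proof.* Given $x_1,x_2>0$, choose $\tau$ with $\tau_1+c_1(x_1)=\tau_2+c_2(x_2)$. Then $(x_1,x_2)$ is the system solution for $q=x_1+x_2$. As $q$ varies, the flows change at rates proportional to $1/c_i'(x_i)$. A fixed valid toll keeps $s_1(x_1)-s_2(x_2)$ constant, so
$$s_1'(x_1)/c_1'(x_1)=s_2'(x_2)/c_2'(x_2).$$
Since $x_1$ and $x_2$ are arbitrary, both sides equal one positive constant, which we write as $1/(p+1)$. Thus $xs_i''=(p-1)s_i'$. Continuity at zero forces $p>0$, and integration gives the claim. ∎

Degenerate instances are also a real obstacle to extending Theorem 4 algorithmically. The square-root sum problem asks whether $\sum_i\sqrt{a_i}\ge q$ for given positive integers (see [ABKM09]). We know of no polynomial-time algorithm for it.

**Theorem 9.** *For parallel arcs with rational data and $p=4$, the square-root sum problem reduces in polynomial time to deciding whether the zero toll is valid. It also reduces to finding a valid nonnegative toll whose revenue is within any fixed factor of the minimum.*

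*Proof.* Give arc $i\ge1$ the cost $1+v_i^4/(5a_i^2)$, give arc $0$ the cost $2+v_0^4$, and let the demand be $q$. The marginal cost of arc $i$ reaches 2 at flow $\sqrt{a_i}$.

If $q\le\sum_i\sqrt{a_i}$, arc $0$ is unused. The other arcs are all used and have equal travel times of at most $6/5$. The zero toll is then valid, and every valid toll of zero revenue has $\beta_1=0$.

Otherwise all arcs are used and have equal marginal costs. By (2), every valid nonnegative toll has $\beta_1=\beta_0+4/5>0$. Either task therefore distinguishes the two cases. ∎

Thus Theorem 3 finds a valid toll in polynomial time, although testing a given toll for validity is at least as hard as the square-root sum problem.

## 7 Conclusions

For fixed demands, one class of travellers and BPR costs with a common exponent, an inexact system solution need not lead to an inexact toll. The certified toll set contains only valid tolls and is nonempty at an explicit accuracy. On nondegenerate instances it fills out the true toll set as the error vanishes. When the demands, the capacities and even the network are unknown, sufficiently precise measurements of equilibrium travel times lead to a valid toll in a number of trials that depends only on the number of arcs and the exponent. We have not determined the smallest possible number of trials or tested the certified set numerically.
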